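\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}

\title{Sparse Optimal Transport Requires Linear Distortion in $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadtree and Flowtree are two fast estimators of the Wasserstein-$1$ distance between distributions with at most $s$ atoms. Quadtree is an embedding into $\ell_1$, and its distortion grows with the dimension and spread of the ground set. Flowtree has a polylogarithmic guarantee in $s$ alone, but is not an embedding. We ask whether one estimator can have both properties.

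We show that it cannot. Over ground sets in $\ell_1$, the optimal distortion of an embedding into $L_1$ is $\Theta(s)$, and it is $\Theta(\min\{s,b\})$ if the masses have $b$ bits. The previous lower bound was $\Omega(\log s)$. We also prove a lower bound of $\Omega(s^{1/5})$ in the Euclidean plane, and show that for a wide range of dimensions, Quadtree's distortion on the Hamming cube is optimal up to a factor of $O(\log\log s)$.
\end{abstract}

\section{Introduction}

Let $X$ be a subset of a normed space. A \emph{flow} between finitely supported distributions $\mu,\nu$ on $X$ is a distribution $f$ on $X\times X$ with marginals $\mu$ and $\nu$. The Wasserstein-$1$ distance is the cost of the cheapest flow,
\[
 W_1(\mu,\nu)=\min_f\sum_{x,y}f(x,y)\cdot\norm{x-y}.
\]
In applications to text and images the ground set $X$ is large, while each distribution has at most $s$ atoms. A standard way to compare many such distributions is to map each one to a vector, so that $\ell_1$ distances between the vectors approximate $W_1$.

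Backurs, Dong, Indyk, Razenshteyn and Wagner~\cite{BDIRW} compare two estimators built on a random tree. \emph{Quadtree} is such a map into $\ell_1$. \emph{Flowtree} computes a flow for each pair of distributions, which makes it slower and more accurate. For uniform distributions they prove that Flowtree has approximation factor $O(\log^2s)$, whatever the dimension $d$ and coordinate range $\Phi$ of $X$. They point out that no analogue is known for Quadtree. They add in a footnote that their bound extends to other distributions, at a price that depends on the numerical range of the masses.

In this work we study the question raised by these two remarks. \emph{How accurate can an embedding into $\ell_1$ be if its guarantee may not depend on the ground set, and does the precision of the masses matter?} We allow the embedding to be nonlinear, and do not restrict its dimension or running time.

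\subsection{Prior work}

Tree-based embeddings of $W_1$ into $\ell_1$ originate in~\cite{KT,Cha,IT}. Combined with~\cite{FRT}, they have distortion $O(\log|X|)$. Andoni, Indyk and Krauthgamer~\cite{AIK} used sparsity to obtain distortion $O(\log s\cdot\log(d\Phi))$. For multisets of size $s$, Chen, Jayaram, Levi and Waingarten~\cite{CJLW} improved the approximation factor of Flowtree to $\widetilde O(\log s)$. Jayaram, Waingarten and Zhang~\cite{JWZ} reached the same factor for nearest neighbor search in sublinear time. Both improvements use tree metrics that depend on the input distributions.

Khot and Naor~\cite{KN} proved that the space of all distributions on $\{0,1\}^d$ requires distortion $\Omega(d)$. For the planar grid with $N$ points, Naor and Schechtman~\cite{NS} proved $\Omega(\sqrt{\log N})$. Recently, Gartland and Ostrovskii~\cite{GO} improved this to $\Omega(\log N)$, and Gartland, Ostrovskii, Rabani and Young~\cite{GORY} obtained the same bound for grids of every higher dimension. These results apply to sparse distributions by taking a ground set of $s$ points, and they give $\Omega(\log s)$. By the $O(\log|X|)$ upper bound, no ground set of size polynomial in $s$ can give more. We know of no earlier lower bound above $\log s$.

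Amir and Dym~\cite{AD} showed that multisets of bounded size have bi-Lipschitz embeddings into finite-dimensional Euclidean space, whereas weighted distributions do not. Their result does not apply to infinite-dimensional targets such as $L_1$.

\subsection{Our results}

\paragraph{Dimension-free distortion.}
Our main result is that distributions with $s$ atoms on a Hamming cube require distortion $\Omega(s)$. The proof uses only the masses $\frac12,\frac14,\frac18,\ldots$, and shows that each additional bit of precision costs an additive constant. We complement it with a matching upper bound. Thus if the masses of each distribution have a common denominator at most $M$, the optimal distortion over ground sets in $\ell_1$ is
\[
 \Theta(\min\{s,\log M\}).
\]
In comparison, Flowtree on the tree of Section~\ref{sec:prelim} has expected approximation factor $O(\log s)$ for all masses. In the worst case it is therefore exponentially more accurate than every $\ell_1$ embedding.

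\paragraph{Bounded dimension.}
The main lower bound uses a cube of dimension $s^{O(s)}$. We prove two more for smaller dimensions.
\begin{itemize}
\item \textit{Hamming cube:} For $\log s\le d\le2^{s^{1/100}}$, the distortion on $\{0,1\}^d$ is $\Omega(\log s\cdot\log d/\log\log s)$. Hence the product of logarithms in Quadtree's bound is nearly unavoidable when the masses are arbitrary.
\item \textit{Euclidean plane:} The distortion is $\Omega(s^{1/5})$ already in $\R^2$.
\end{itemize}
All three lower bounds hold for metrics of negative type, a class that contains the $L_1$ metrics.

\paragraph{Scope.}
The lower bounds concern estimates that are accurate for every pair, either deterministically or in expectation. They do not rule out sketches that succeed with constant probability on each pair, or nearest neighbor data structures. For Euclidean ground sets we show that the optimal distortion is polynomial in $s$, but we do not determine its exponent, which lies between $1/5$ and $1$.

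\section{Preliminaries: Embeddings and trees}\label{sec:prelim}

\paragraph{Sparse distributions.}
Let $\cP_s(X)$ be the set of distributions on $X$ with at most $s$ atoms. Let $\cP_{s,M}(X)$ consist of those $\mu\in\cP_s(X)$ whose masses are multiples of $1/M'$, for some integer $M'\le M$ that may depend on $\mu$. We write $\delta_x$ for the unit mass at $x$. By Kantorovich duality, $W_1(\mu,\nu)=\norm{\mu-\nu}_W$, where for a signed measure $\sigma$ of total mass zero, $\norm\sigma_W$ is the supremum of $\sum_xg(x)\sigma(x)$ over $1$-Lipschitz functions $g$. Cubes $\{0,1\}^d$ carry the $\ell_1$ distance, and $\bar x$ is the complement of $x$. Logarithms written $\log$ are to base $2$.

\paragraph{Distortion.}
For a set $\cP$ of distributions, let $c_1(\cP)$ be the infimum of those $L$ for which some map $F:\cP\to L_1$ satisfies
\[
 W_1(\mu,\nu)\le\norm{F(\mu)-F(\nu)}_1\le L\cdot W_1(\mu,\nu)\qquad\text{for all }\mu,\nu\in\cP.
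\]
This covers random embeddings into $\ell_1$ whose expected distances satisfy these bounds, since an average of $\ell_1$ metrics is an $L_1$ metric.

A metric $\rho$ has \emph{negative type} if $\rho(\mu,\nu)=\norm{\varphi(\mu)-\varphi(\nu)}_2^2$ for some map $\varphi$ into a Hilbert space. Every $L_1$ metric has negative type, and the property is preserved by averages and pointwise limits. An \emph{$L$-estimate} on $\cP$ is a metric $\rho$ of negative type with $W_1\le\rho\le L\cdot W_1$. A lower bound on $L$ for such metrics is a lower bound on $c_1(\cP)$.

\paragraph{A quadtree with random cuts.}
Our upper bounds use a variant of the quadtree with independent axis-parallel cuts, similar to the one in~\cite{CJLW}. Every finite $X\subset\ell_1$ is isometric to a subset of a box $Y=\prod_i\{0,w_i\}$ with the $\ell_1$ distance: introduce one coordinate for each gap between consecutive values of an original coordinate. Finite Euclidean sets are covered too, as they embed isometrically into $\ell_1$.

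Give coordinate $i$ an independent exponential time $T_i$ of rate $w_i$. For $j\in\mathbb Z$, the \emph{level-$j$ cell} of $x\in Y$ is
\[
 C_j(x)=\{z\in Y:\ z_i=x_i\text{ for all $i$ with }T_i\le2^j\}.
\]
For small $j$ the only cell is $Y$, and for large $j$ the cells are single points. The cells at the levels in between form a tree, in which $C_{j-1}(x)$ is the parent of $C_j(x)$.

Flowtree~\cite{BDIRW} visits the cells from the leaves upward, and in each cell matches as much of the remaining mass of $\mu$ and $\nu$ as it can. Its output $\widetilde W_1(\mu,\nu)$ is the cost of the resulting flow in the ground metric.

\section{The distortion of sparse distributions}

We first state the bounds that are independent of the ground set, and then those for bounded dimension. The proofs are in the appendix.

\subsection{Dimension-free bounds}

\begin{theorem}[Embedding lower bound]\label{thm:lower}
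Let $k\ge0$ and $d_k=4^k(k+1)!$. Every $L$-estimate on $\cP_{k+1,2^k}(\{0,1\}^{d_k})$ has $L\ge1+k/81$.
\end{theorem}

To move an atom across the cube, we split it into two halves that advance in short steps and stay at a fixed distance from each other. The halves are indistinguishable, and this forces the estimate to discount certain pairs of steps. Each step moves one half while the other rests, so we can split the moving half again. Every round of this recursion adds one atom and one more discount.

The discount comes from the quadrilateral identity that underlies Enflo's argument~\cite{Enf}, and the accumulation over scales follows the diamond graph bound of~\cite{NR}. Indistinguishable atoms are also the source of the bound in~\cite{KN}. The new point is a recursion that adds only one atom per scale.

Next, we show that the lower bound is tight.

\begin{theorem}[Embedding upper bound]\label{thm:upper}
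Let $s,M,d\ge2$, and let $X\subset\ell_1$ be finite. Then
\[
 c_1(\cP_s(X))=O(s),\qquad c_1(\cP_{s,M}(X))=O(\log M),\qquad c_1(\cP_s(\{0,1\}^d))=O(\log s\cdot\log d).
\]
\end{theorem}

The embedding draws one point from each distribution by walking down the tree with shared randomness. Sampling schemes of this kind are due to~\cite{KT,Cha,LA}, and we analyze ours using the average cell radii of~\cite{CJLW}. The third bound is that of~\cite{AIK}; we include it to have a statement for arbitrary masses. Taking $k=\min\{s-1,\lfloor\log M\rfloor\}$ in Theorem~\ref{thm:lower} now answers our question.

\begin{corollary}[Optimal distortion]
For $s,M\ge2$, with suprema taken over finite $X\subset\ell_1$,
\[
 \sup_Xc_1(\cP_{s,M}(X))=\Theta(\min\{s,\log M\}),\qquad\sup_Xc_1(\cP_s(X))=\Theta(s).
\]
\end{corollary}

Flowtree does not pay for the precision of the masses. For the sake of comparison we record the following bound, which follows from the argument of~\cite{CJLW} and a lemma needed for Theorem~\ref{thm:upper}.

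\begin{proposition}[Flowtree with arbitrary masses]\label{prop:flow}
On the tree of Section~\ref{sec:prelim}, all $\mu,\nu\in\cP_s(X)$ satisfy $W_1(\mu,\nu)\le\E\,\widetilde W_1(\mu,\nu)\le O(\log(2s))\cdot W_1(\mu,\nu)$.
\end{proposition}

\subsection{Bounded dimension}

Quadtree's distortion has a factor $\log d$ for the number of scales, and a factor $\log s$ for the loss at each scale. The next theorem shows that every embedding pays nearly their product.

\begin{theorem}[Lower bound on the cube]\label{thm:cube}
Let $s$ be sufficiently large and $\log s\le d\le2^{s^{1/100}}$. Every $L$-estimate on $\cP_s(\{0,1\}^d)$ has $L=\Omega(\log s\cdot\log d/\log\log s)$.
\end{theorem}

Finally, we consider the plane. On the line $W_1$ embeds isometrically into $L_1$, so this is the first dimension in which a lower bound is possible.

\begin{theorem}[Lower bound in the plane]\label{thm:plane}
Every $L$-estimate on $\cP_s(\R^2)$ has $L=\Omega(s^{1/5})$. For each $s$, the same bound holds on $\cP_s(X)$ for some finite $X\subset\R^2$.
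\end{theorem}

Both proofs spread a moving atom over a small set of points, and differentiate the estimate with respect to the masses on that set. The reduction to linear embeddings follows~\cite{NS}, and testing cuts against random signed measures follows~\cite{GO,GORY}. We use these tests to bound the amount by which a path exceeds the distance between its endpoints, as in coarse differentiation~\cite{LR}. The recursion then continues inside a single edge of the set, so the support sizes at different scales add instead of multiplying.

\appendix
\section{Proofs}

\subsection{The Linear Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal D_k$ be the set of distributions on $\{0,1\}^{d_k}$ that have at most $k+1$ atoms and whose masses are multiples of $2^{-k}$. We show by induction that every $L$-estimate $\rho$ on $\mathcal D_k$ satisfies
\begin{equation}\label{eq:ind}
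 \E_x\,\rho(\delta_x,\delta_{\bar x})\le d_k\Big(L-\frac k{81}\Big),
\end{equation}
where $x$ is uniform on the cube. The left side is at least $d_k$, so this proves the theorem. The case $k=0$ is immediate.

Let $k\ge1$, $n=2(k+1)$ and $B=d_{k-1}$, so that $d_k=2nB$. Averaging $\rho$ over the isometries of the cube gives an $L$-estimate with the same left side in~\eqref{eq:ind}. We may therefore assume that $\rho$ is invariant under these isometries, and it suffices to bound $\rho(\delta_{\mathbf0},\delta_{\mathbf1})$.

\medskip\noindent\textbf{States and steps.}
For $p,r\in\{0,1\}^n$, let $\langle p,r\rangle\in\{0,1\}^{d_k}$ be obtained by concatenating $p$ and $r$, and replacing every bit by a block of $B$ copies. A \emph{state} is an ordered pair $u=(u^1,u^2)$ of points of $\{0,1\}^n$ at distance $2$. Its reversal is $u^*=(u^2,u^1)$. Two states define the distribution
\[
 [u,v]=\tfrac12\delta_{\langle u^1,v^1\rangle}+\tfrac12\delta_{\langle u^2,v^2\rangle}\in\mathcal D_k.
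\]
Since its two atoms have equal mass,
\begin{equation}\label{eq:swap}
 [u^*,v^*]=[u,v].
\end{equation}

A \emph{step of type} $\tau\in\{1,2\}$ is an ordered pair of states $(u,u')$, where $u'$ is obtained by replacing $u^\tau$ with a point at distance $2$ from it. The three points involved are at pairwise distance $2$. If $o$ is their coordinatewise majority, they are $o\oplus e_i$ (the old point), $o\oplus e_j$ (the new point) and $o\oplus e_l$ (the fixed point), with $i,j,l$ distinct. Hence any two steps of the same type are related by an isometry of $\{0,1\}^n$.

\medskip\noindent\textbf{One step.}
Put $\theta=B(L-\frac{k-1}{81})$. We claim that for every step $(u,u')$ and every state $v$,
\begin{equation}\label{eq:one}
 \rho([u,v],[u',v])\le\theta\qquad\text{and}\qquad\rho([v,u],[v,u'])\le\theta.
\end{equation}
By invariance and~\eqref{eq:swap}, it suffices to prove the first inequality for a step of type $1$. Let $y=\langle u^2,v^2\rangle$. For $z\in\{0,1\}^B$, let $\iota(z)$ be obtained from $\langle o,v^1\rangle$ by adding $z$ to block $i$ and $\bar z$ to block $j$, modulo $2$. The map $\iota$ doubles distances. Therefore
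\[
 \Psi(\mu)=\tfrac12\delta_y+\tfrac12\sum_z\mu(z)\,\delta_{\iota(z)}
\]
maps $\mathcal D_{k-1}$ into $\mathcal D_k$ and preserves $W_1$. It follows that $\rho'(\mu,\nu)=\rho(\Psi(\mu),\Psi(\nu))$ is an $L$-estimate on $\mathcal D_{k-1}$.

For $a\le B$, consider the isometry that exchanges the $a$th coordinates of blocks $i$ and $j$, and also complements both if $o_i\ne o_j$. It fixes $y$ and sends $\iota(z)$ to $\iota(z\oplus e_a)$. So $\rho'(\delta_z,\delta_{\bar z})$ does not depend on $z$, and by induction it is at most $\theta$. Since $\Psi(\delta_{\mathbf1})=[u,v]$ and $\Psi(\delta_{\mathbf0})=[u',v]$, this proves~\eqref{eq:one}.

\medskip\noindent\textbf{Two steps.}
Let $(u,u')$ and $(v,v')$ be steps. By invariance, $\rho([u,v],[u',v'])$ depends only on their types. By~\eqref{eq:swap}, it depends only on whether the types are equal. Call the two values $g_=$ and $g_{\ne}$, and let $g$ be the smaller one.

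Let $\varphi$ be a Hilbert space representation of $\rho$. Any four vectors satisfy
\[
 \norm{a-b+c-d}_2^2=\norm{a-b}_2^2+\norm{b-c}_2^2+\norm{c-d}_2^2+\norm{d-a}_2^2-\norm{a-c}_2^2-\norm{b-d}_2^2.
\]
Apply this to the images of $[u,v],[u',v],[u',v'],[u,v']$. Each of the four added terms is at most $\theta$ by~\eqref{eq:one}. Each of the two subtracted terms is at least $g$, since $(u',u)$ is also a step. Thus
\begin{equation}\label{eq:mixed}
 \norm{\varphi[u,v]-\varphi[u',v]+\varphi[u',v']-\varphi[u,v']}_2^2\le4\theta-2g.
\end{equation}

A state can be reversed in three steps:
\[
 w_0=(e_1,e_2),\qquad w_1=(e_3,e_2),\qquad w_2=(e_3,e_1),\qquad w_3=(e_2,e_1)=w_0^*.
\]
Add up the vectors in~\eqref{eq:mixed} over the nine ways to choose $(u,u')$ and $(v,v')$ among these three steps. The sum telescopes to
\[
 \varphi[w_0,w_0]-\varphi[w_3,w_0]+\varphi[w_3,w_3]-\varphi[w_0,w_3]=2\big(\varphi[w_0,w_0]-\varphi[w_0,w_3]\big),
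\]
where we used~\eqref{eq:swap}. Every atom of $[w_0,w_0]$ is at distance $2B$ from every atom of $[w_0,w_3]$. Since $\rho\ge W_1$, the squared norm of the sum is at least $8B$. By~\eqref{eq:mixed} it is at most $81(4\theta-2g)$. Hence
\begin{equation}\label{eq:two}
 g\le2\theta-\frac{4B}{81}=2B\Big(L-\frac{k+1}{81}\Big).
\end{equation}

\medskip\noindent\textbf{Crossing the cube.}
We define states $u_0,\ldots,u_{n-2}$ such that the two points of $u_j$ equal $1$ in the first $j$ coordinates, differ in coordinates $j+1$ and $j+2$, and equal $0$ elsewhere. Start with $u_0=(\mathbf0,e_1\oplus e_2)$. To obtain $u_{j+1}$, take the point of $u_j$ that has $0$ in coordinate $j+1$, and flip its coordinates $j+1$ and $j+3$. Then $(u_j,u_{j+1})$ is a step.

If $g=g_=$, let $\mu_j=[u_j,u_j]$ for all $j$. Otherwise let $\mu_j=[u_j,u_j^*]$ for all $j$. In both cases $\rho(\mu_j,\mu_{j+1})=g$, and $W_1(\delta_{\mathbf0},\mu_0)=W_1(\mu_{n-2},\delta_{\mathbf1})=2B$. Therefore
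\begin{align*}
 \rho(\delta_{\mathbf0},\delta_{\mathbf1})
 &\le4BL+(n-2)g&&\text{triangle inequality}\\
 &\le2nBL-2B(n-2)(k+1)/81&&\text{by~\eqref{eq:two}}\\
 &=2nB\,(L-k/81)&&\text{since }n=2(k+1),
\end{align*}
which is~\eqref{eq:ind}.
\end{proof}

\subsection{Embedding and Flowtree Upper Bounds}

We work with the tree on $Y$ from Section~\ref{sec:prelim}. Let $J_i$ be the least $j$ with $T_i\le2^j$. For a distribution $\alpha$ with an atom at $x$, let $r_j(\alpha,x)$ be the mean of $\norm{x-z}_1$ when $z$ is drawn from $\alpha$ conditioned on $C_j(x)$.

\begin{lemma}\label{lem:radius}
Suppose $\alpha$ has at most $t$ atoms, where $t\ge2$. For every coordinate $i$,
\[
 \E\sum_{j\ge J_i-1}r_j(\alpha,x)\le(1+8K)\,w_i,\qquad\text{where }K=\min\{t,\ln(1/\alpha(x))\}.
\]
If $Y=\{0,1\}^d$ with $d\ge2$, the bound also holds with $K=O(\log t\cdot\log d)$.
\end{lemma}

\begin{proof}
Let $D(z)$ be the distance from $x$ to $z$ and $C_j'$ the level-$j$ cell of $x$, both computed with coordinate $i$ ignored. Let $\beta$ be either $\alpha$ or its restriction $\alpha'$ to $\{z:z_i=x_i\}$. Let $a_j(\beta)$ be the mean of $D$ under $\beta$ conditioned on $C_j'$. We claim that
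\begin{equation}\label{eq:radius}
 \sum_{j\in\mathbb Z}2^j\,\E\,a_j(\beta)\le2K.
\end{equation}
This implies the lemma. Indeed, $r_j(\alpha,x)\le w_i+a_j(\alpha)$ for $j=J_i-1$, and $r_j(\alpha,x)=a_j(\alpha')$ for $j\ge J_i$. The event $j\ge J_i-1$ has probability at most $2^{j+1}w_i$, and is independent of $a_j(\alpha)$ and $a_j(\alpha')$.

We first prove~\eqref{eq:radius} with $K=t$. A point $z$ lies in $C_j'$ with probability $e^{-2^jD(z)}$, so
\begin{equation}\label{eq:tail}
 2^j\,\E\,a_j(\beta)\le\sum_{z\in\operatorname{supp}\beta}2^jD(z)e^{-2^jD(z)}\le\sum_{z\in\operatorname{supp}\beta}2\int_{2^{j-1}D(z)}^{2^jD(z)}e^{-v}\,dv.
\end{equation}
The sum over $j$ is at most $2t$.

Next take $K=\ln(1/\alpha(x))$. Given $C_{j-1}'$, each of its points $z$ remains in $C_j'$ with probability $e^{-2^{j-1}D(z)}$. Hence, if $Z$ is drawn from $\beta$ conditioned on $C_j'$,
\[
 \E\left[\frac{\beta(C_j')}{\beta(C_{j-1}')}\,e^{2^{j-1}D(Z)}\right]=1.
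\]
By Jensen's inequality, $2^{j-1}\E\,a_j(\beta)\le\E\ln\beta(C_{j-1}')-\E\ln\beta(C_j')$. Since $\alpha(x)\le\beta(C_j')\le1$, the right sides sum to at most $\ln(1/\alpha(x))$.

Finally let $Y=\{0,1\}^d$. The levels with $2^j\le(\ln t)/d$ contribute at most $2\ln t$ to~\eqref{eq:radius}, because $D\le d$. Those with $2^j\ge2\ln t$ contribute at most $2$ by~\eqref{eq:tail}, because nonzero values of $D$ are at least $1$. There are $O(\log d)$ other levels. Each contributes at most $1+\ln t$, since $\Pr[a_j(\beta)>R]\le te^{-2^jR}$ for all $R\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Give every node $C$ of the tree an independent exponential variable $\xi_C$ of rate $1$. Given $\mu$, walk down from the root, always entering the child $C$ that minimizes $\xi_C/\mu(C)$. Let $h(\mu)\in Y$ be the leaf reached. For every fixed tree, the walk visits $C$ with probability $\mu(C)$, so $h(\mu)$ has law $\mu$. Hence
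\[
 \rho(\mu,\nu)=\E\norm{h(\mu)-h(\nu)}_1
\]
is an $L_1$ metric with $\rho\ge W_1$.

\medskip\noindent\textbf{Reduction to one coordinate.}
Transform one distribution into the other by carrying out an optimal flow, one pair of points at a time and one coordinate at a time. The intermediate distributions have at most $t=2s+1$ atoms. For distributions in $\cP_{s,M}(X)$, integrality of minimum cost flow lets us assume that every moved mass is at least $1/M^2$. By the triangle inequality, it suffices to consider
\[
 \mu=\lambda+m\delta_x,\qquad\nu=\lambda+m\delta_y,
\]
where $\lambda$ is a nonnegative measure and $x,y$ differ only in coordinate $i$. We show that for every fixed tree, with $J=J_i$,
\begin{equation}\label{eq:walk}
 \E_\xi\norm{h(\mu)-h(\nu)}_1\le mw_i+3m\sum_{j\ge J-1}\big(r_j(\mu,x)+r_j(\nu,y)\big).
\end{equation}
As $\mu(x),\nu(y)\ge m$, Lemma~\ref{lem:radius} then gives $\rho(\mu,\nu)\le(7+48K)mw_i$. Here we may take $K=\min\{t,\ln(1/m)\}$, or $K=O(\log t\cdot\log d)$ on the cube. This yields all three bounds.

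\medskip\noindent\textbf{Where the walks separate.}
Suppose both walks reach a cell $P$, after which the $\mu$-walk enters a level-$j$ cell $A$ and the $\nu$-walk enters $A'\ne A$. Conditioned on this event, $h(\mu)$ has the law of $\mu$ conditioned on $A$, and $h(\nu)$ has the law of $\nu$ conditioned on $A'$. Almost surely the event requires $\mu(A)\nu(A')>\nu(A)\mu(A')$. So $j\ge J$, and $x\in A$ or $y\in A'$. There are three cases.

\emph{Case 1: $x\in A$ and $y\notin A'$.} Then $\mu$ and $\nu$ agree on $A'$, and $\mu(A)=\nu(A)+m$. Both walks reach $P$ with probability at most $\nu(P)$. Independently of this, $A'$ wins for $\nu$ with probability $\nu(A')/\nu(P)$. Given that it wins, $\tau=\xi_{A'}/\nu(A')$ is exponential of rate $\nu(P)$, and $\xi_A-\nu(A)\tau$ is an independent exponential of rate $1$. The $\mu$-walk prefers $A$ to $A'$ only if the latter is less than $m\tau$, which has probability $m/(\nu(P)+m)\le m/\mu(P)$. Thus the event has probability at most $m\mu(A')/\mu(P)$. Apply the triangle inequality through $x$ and sum over $A'$. The contribution of this case at level $j$ is at most $m(r_j(\mu,x)+r_{j-1}(\mu,x))$.

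\emph{Case 2: $x\notin A$ and $y\in A'$.} By symmetry, the contribution at level $j$ is at most $m(r_j(\nu,y)+r_{j-1}(\nu,y))$.

\emph{Case 3: $x\in A$ and $y\in A'$.} Here $j=J$, and the walks agree at all earlier levels. If the $\nu$-walk enters $A$ then so does the $\mu$-walk. Hence the event has probability at most $\mu(A)-\nu(A)=m$, and it contributes at most $m(r_J(\mu,x)+w_i+r_J(\nu,y))$.

Adding the contributions gives~\eqref{eq:walk}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
The first inequality holds because $\widetilde W_1$ is the cost of a flow. For the second, let $\alpha$ be uniform on $S=\operatorname{supp}\mu\cup\operatorname{supp}\nu$. Place every cell $C$ that meets $S$ at the mean of $C\cap S$, and let the length of a tree edge be the $\ell_1$ distance between its endpoints. The resulting tree distance $d_T$ dominates the ground distance on $S$.

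For $x\in S$, the edge above $C_j(x)$ has length at most $r_j(\alpha,x)+r_{j-1}(\alpha,x)$. The first level that separates $x$ and $y$ is $J_i$ for some $i$ with $x_i\ne y_i$. By Lemma~\ref{lem:radius}, all $x,y\in S$ satisfy
\[
 \E\,d_T(x,y)\le\sum_{i:\,x_i\ne y_i}2\,\E\sum_{j\ge J_i-1}\big(r_j(\alpha,x)+r_j(\alpha,y)\big)\le4(1+8\ln(2s))\norm{x-y}_1.
\]
The Flowtree flow sends exactly $|\mu(C)-\nu(C)|$ across the edge above $C$, so it is optimal for $d_T$. Thus $\widetilde W_1(\mu,\nu)\le\sum_{x,y}f^*(x,y)\,d_T(x,y)$, where $f^*$ is an optimal flow for the ground distance. Taking expectations finishes the proof.
\end{proof}

\subsection{Reduction to Cuts}

We use two published theorems.
\begin{itemize}
\item \cite{Kir}: Let $F$ be a Lipschitz map from an open subset of $\R^n$ to a space with metric $\rho$. For almost every $\beta$ there is a seminorm $N_\beta$ such that $\rho(F(\beta+\sigma),F(\beta+\sigma'))=N_\beta(\sigma-\sigma')+o(\norm\sigma_2+\norm{\sigma'}_2)$.
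\item \cite{BDK}: A finite-dimensional normed space whose metric has negative type is linearly isometric to a subspace of $L_1$.
\end{itemize}
For a finite set $G$, let $V_G$ be the space of signed measures on $G$ with total mass zero. A \emph{dominating cut norm} on $G$ is a function $N(\sigma)=\sum_{A\subset G}\omega_A|\sigma(A)|$, with all $\omega_A\ge0$, that satisfies $N(\sigma)\ge\norm\sigma_W$ on $V_G$.

\begin{lemma}\label{lem:linear}
Let $\rho$ be an $L$-estimate on $\cP_s(X)$. Let $0<m\le1$, let $\lambda$ be a nonnegative measure of mass $1-m$, and let $G\subset X$ satisfy $|\operatorname{supp}\lambda|+|G|\le s$. For all distinct distributions $\alpha,\alpha'$ on $G$ and every $\varepsilon>0$, there is a dominating cut norm $N$ on $G$ such that:
\begin{enumerate}
\item[(a)] $\rho(\lambda+m\alpha,\lambda+m\alpha')\le mN(\alpha'-\alpha)+\varepsilon$.
\item[(b)] For $x,y\in G$, we have $N(\delta_y-\delta_x)\le\sup\rho(\lambda'+\eta\delta_x,\lambda'+\eta\delta_y)/\eta$. The supremum is over $0<\eta\le1$ and nonnegative measures $\lambda'$ of mass $1-\eta$ on $G\cup\operatorname{supp}\lambda$.
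\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the set of strictly positive measures of mass $m$ on $G$. It is an open convex subset of a translate of $V_G$, and $\beta\mapsto\lambda+\beta$ is a Lipschitz map from its closure into $(\cP_s(X),\rho)$. Call $\beta\in U$ \emph{good} if the seminorm $N_\beta$ of~\cite{Kir} exists. For good $\beta$,
\[
 N_\beta(\sigma-\sigma')=\lim_{\eta\downarrow0}\rho(\lambda+\beta+\eta\sigma,\lambda+\beta+\eta\sigma')/\eta.
\]
So $N_\beta$ has negative type and lies between $\norm\cdot_W$ and $L\norm\cdot_W$. It satisfies (b), as we see by taking $\lambda'=\lambda+\beta-\eta\delta_x$.

Let $Z$ be the supremum of $N_\beta(\alpha'-\alpha)$ over good $\beta$. By Fubini's theorem, on almost every line with direction $\alpha'-\alpha$, almost every point of $U$ is good. Along such a line, the Lipschitz curve $\eta\mapsto\lambda+\beta+\eta(\alpha'-\alpha)$ has speed at most $Z$ almost everywhere, so it is $Z$-Lipschitz. The segment from $m\alpha$ to $m\alpha'$ is a limit of segments in $U$ on such lines. Hence $\rho(\lambda+m\alpha,\lambda+m\alpha')\le mZ$, and we can fix a good $\beta$ for which $N_\beta$ satisfies (a).

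By~\cite{BDK}, $N_\beta(\sigma)=\int|\sum_xg(x)\sigma(x)|\,d\kappa(g)$ for a measure $\kappa$ on functions $g:G\to\R$. For $\emptyset\ne A\ne G$, let $\omega_A$ be the $\kappa$-integral of the length of $\{a\in\R:\{g>a\}=A\}$. Since $\sum_xg(x)\sigma(x)=\int\sigma(\{g>a\})\,da$, the resulting cut norm $N$ satisfies $N\ge N_\beta$, with equality at every $\delta_y-\delta_x$. So $N$ has all the required properties.
\end{proof}

\subsection{The Hamming Cube}

\begin{lemma}\label{lem:cube}
There is a constant $c>0$ such that the following holds for all sufficiently large $q$. Let $N$ be a dominating cut norm on $\{0,1\}^q$, with $N(\delta_y-\delta_x)\le H\le2^{q/40}$ for all adjacent $x,y$. Then $N(\delta_{\mathbf1}-\delta_{\mathbf0})\le q(H-cq)$.
\end{lemma}

\begin{proof}
Let \emph{layer} $j$ be the set of points of Hamming weight $j$, and let $I$ be the set of integers in $[0.45q,0.55q-1]$. Then $|I|\ge q/20$. The binary entropies of $0.45$ and $0.01$ are $0.992\ldots$ and $0.080\ldots$. So each layer $j\in I$ has at least $2^{0.99q}$ points, and a ball of radius $q/100$ has at most $2^{0.081q}$ points.

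Put $R=\lceil2^{0.9q}\rceil$. For $j\in I$ let $\sigma_j=\frac1R\sum_{i=1}^R(\delta_{x_i}-\delta_{y_i})$, where all the points are independent and uniform in layer $j$. By a union bound, each $x_i$ is at distance more than $q/100$ from $\{y_1,\ldots,y_R\}$ with probability at least $1/2$. The distance to this set is a $1$-Lipschitz function, so
\begin{equation}\label{eq:test}
 \E\,N(\sigma_j)\ge\E\norm{\sigma_j}_W\ge q/200.
\end{equation}

For $A\subset\{0,1\}^q$, let $b(A)$ be the expected number of edges cut by $A$ on a uniformly random shortest path from $\mathbf0$ to $\mathbf1$. Let $\chi(A)$ be $1$ if $A$ separates $\mathbf0$ from $\mathbf1$, and $0$ otherwise. Clearly $\chi(A)\le b(A)$. We claim that
\begin{equation}\label{eq:cubecut}
 \sum_{j\in I}\E|\sigma_j(A)|\le10\big(b(A)-\chi(A)\big)+2q\,2^{-q/20}\,b(A).
\end{equation}
Both sides are unchanged by complementing $A$, so assume $\mathbf0\notin A$. Let $a_j$ be the density of $A$ in layer $j$. A path that meets $A$ has a cut edge, so $a_j\le b(A)$. The triangle inequality and a variance computation give
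\[
 \E|\sigma_j(A)|\le\min\big\{2a_j,\sqrt{2a_j/R}\big\}.
\]
If $b(A)\ge2^{-0.8q}$, the second bound is at most $2\cdot2^{-q/20}b(A)$, and~\eqref{eq:cubecut} follows.

Suppose $b(A)<2^{-0.8q}$. Then $\chi(A)=0$, and $A$ has at most $2^{0.2q}$ points in each layer. Fix $j\in I$ with $a_j>0$, and let $A'$ be the part of $A$ in layers $j$ and $j+1$. By the edge-isoperimetric inequality~\cite{Har}, a subset $A'$ of the cube spans at most $\frac12|A'|\log|A'|$ edges. In the bipartite graph between the two layers, every degree is at least $0.45q$. So the number of edges of this graph cut by $A$ is at least
\[
 |A'|\,(0.45q-0.2q-1)\ge|A'|\,q/5.
\]
The graph has at most $q\binom qj$ edges, and the random path uses a uniformly random one. This edge is therefore cut with probability at least $a_j/5$. Summing over $j$ gives $\sum_{j\in I}2a_j\le10\,b(A)$, which proves~\eqref{eq:cubecut}.

Multiply~\eqref{eq:cubecut} by $\omega_A$ and sum over $A$. We have $\sum_A\omega_Ab(A)\le qH$ and $\sum_A\omega_A\chi(A)=N(\delta_{\mathbf1}-\delta_{\mathbf0})$. Together with~\eqref{eq:test}, this gives
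\[
 \frac{q^2}{4000}\le10\big(qH-N(\delta_{\mathbf1}-\delta_{\mathbf0})\big)+2q^2\,2^{-q/20}H.
\]
The last term tends to $0$ as $q$ grows, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $\rho$ be an $L$-estimate, and put $q=\lfloor\frac12\log s\rfloor$. If $L>2^{q/40}$, then $L\ge s^{1/80}/2\ge\log s\cdot\log d$ for large $s$, and we are done. Assume $L\le2^{q/40}$.

For integers $0\le t\le s-1$ and $1\le B\le d$, define
\[
 H(t,B)=\sup\frac{\rho(\lambda+m\delta_x,\lambda+m\delta_y)}{mB}\in[1,L].
\]
The supremum is over $x,y$ at distance $B$, over $0<m\le1$, and over nonnegative measures $\lambda$ of mass $1-m$ with at most $t$ atoms. We claim that if $t+2^q\le s-1$ and $qB\le d$, then
\begin{equation}\label{eq:cuberec}
 H(t,qB)\le H(t+2^q,B)-cq.
\end{equation}

Take $\lambda,m,x,y$ as in the definition of $H(t,qB)$. Divide the coordinates where $x$ and $y$ differ into $q$ blocks of size $B$, and let $G$ consist of the points obtained from $x$ by flipping a union of blocks. Thus $G$ is a copy of $\{0,1\}^q$ scaled by $B$. Apply Lemma~\ref{lem:linear} with $\alpha=\delta_x$ and $\alpha'=\delta_y$. By part (b), the norm $N/B$ meets the conditions of Lemma~\ref{lem:cube} with $H=H(t+2^q,B)$. By part (a),
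\[
 \rho(\lambda+m\delta_x,\lambda+m\delta_y)\le mBq(H-cq)+\varepsilon.
\]
Letting $\varepsilon\to0$ proves~\eqref{eq:cuberec}.

Let $k=\lfloor\log d/\log q\rfloor\ge1$. Since $k2^q\le s^{0.51}\le s-1$, we can apply~\eqref{eq:cuberec} $k$ times, and obtain
\[
 1\le H(0,q^k)\le H(k2^q,1)-ckq\le L-ckq.
\]
Hence $L=\Omega(\log s\cdot\log d/\log\log s)$.
\end{proof}

\subsection{The Euclidean Plane}

\begin{lemma}\label{lem:plane}
Let $L\ge1$, let $n\ge(96L)^2$ be even, and let $G=\{0,\ldots,3n\}^2$. Let $N$ be a dominating cut norm on $G$. Suppose that $N(\delta_y-\delta_x)\le L$ for every grid edge $xy$, and that $N(\delta_y-\delta_x)\le H$ for every horizontal grid edge. Then the uniform distributions $\alpha,\alpha'$ on the leftmost and rightmost columns satisfy $N(\alpha'-\alpha)\le3n(H-1/48)$.
\end{lemma}

\begin{proof}
The grid has $p=3n(3n+1)\le12n^2$ horizontal edges, and as many vertical ones. Let $\gamma=(3n+1)(\alpha'-\alpha)$. This is the sum of $\delta_y-\delta_x$ over all horizontal edges $xy$, oriented from left to right.

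Partition the central square $\{n+1,\ldots,2n\}^2$ into $n^2/2$ disjoint horizontal edges, which we call \emph{marked}. Let $\sigma$ be the sum of $\pm(\delta_y-\delta_x)$ over the marked edges, with independent uniform signs. Its positive part has mass $n^2/2$, all of which must travel distance at least $1$. So $N(\sigma)\ge n^2/2$.

Fix $A\subset G$. Let $b(A)$, $b_h(A)$ and $b_m(A)$ be the numbers of edges, horizontal edges and marked edges that $A$ cuts. We claim that
\begin{equation}\label{eq:planecut}
 \E|\sigma(A)|\le\sqrt{b_m(A)}\le\big(b_h(A)-|\gamma(A)|\big)+\frac{b(A)}{\sqrt n}.
\end{equation}
The first inequality is Cauchy--Schwarz. For the second, let $n_+$ and $n_-$ count the horizontal edges that enter and leave $A$. Then $b_h(A)-|\gamma(A)|=2\min\{n_+,n_-\}\ge0$. If $b(A)\ge n$, we have $\sqrt{b_m(A)}\le\sqrt{b(A)}\le b(A)/\sqrt n$, as required.

Suppose $b(A)<n$. The boundaries of the squares $[a,3n-a]^2$, for $a=0,\ldots,n-1$, are $n$ disjoint cycles around the central square. One of them has no cut edge, so it lies entirely inside or entirely outside $A$. Each row of the central square meets this cycle twice, and between the two meeting points it enters and leaves $A$ equally often. Hence $\sqrt{b_m(A)}\le b_m(A)\le2\min\{n_+,n_-\}$. This proves~\eqref{eq:planecut}.

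Multiplying by $\omega_A$ and summing over $A$, we get
\[
 \frac{n^2}2\le pH-N(\gamma)+\frac{2pL}{\sqrt n}\le pH-N(\gamma)+\frac{n^2}4.
\]
Thus $N(\gamma)\le pH-n^2/4\le p(H-1/48)$, and we divide by $3n+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $\rho$ be an $L$-estimate on $\cP_s(\R^2)$. Let $n$ be the least even integer with $n\ge(96L)^2$, and put $K=(3n+1)^2=O(L^4)$. For $0\le t\le s-1$, define
\[
 H(t)=\sup\frac{\rho(\lambda+m\delta_x,\lambda+m\delta_y)}{m\norm{x-y}_2}\in[1,L].
\]
The supremum is over distinct $x,y$ on a horizontal line, over $0<m\le1$, and over nonnegative measures $\lambda$ of mass $1-m$ with at most $t$ atoms.

Suppose $t+K\le s-1$. Take $\lambda,m,x,y$ as in the definition of $H(t)$, with $x$ to the left of $y$, and put $\ell=\norm{x-y}_2$. Divide the segment $xy$ into $R$ equal pieces. On each piece place a scaled copy of the grid of Lemma~\ref{lem:plane}, with that piece as its bottom side. Let $\alpha_0,\ldots,\alpha_R$ be the uniform distributions on the columns above the endpoints of the pieces.

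Apply Lemma~\ref{lem:linear} to each grid. By part (b), after rescaling, the resulting norm meets the conditions of Lemma~\ref{lem:plane} with $H=H(t+K)$. By part (a), letting $\varepsilon\to0$,
\[
 \rho(\lambda+m\alpha_{r-1},\lambda+m\alpha_r)\le\frac{m\ell}R\Big(H(t+K)-\frac1{48}\Big)\qquad\text{for }r=1,\ldots,R.
\]
Also $W_1(\delta_x,\alpha_0)$ and $W_1(\alpha_R,\delta_y)$ are at most $\ell/R$. By the triangle inequality,
\[
 \rho(\lambda+m\delta_x,\lambda+m\delta_y)\le m\ell\Big(H(t+K)-\frac1{48}+\frac{2L}R\Big).
\]
Letting $R\to\infty$ gives $H(t)\le H(t+K)-1/48$. Since $H$ takes values in $[1,L]$, it follows that $\lfloor(s-1)/K\rfloor\le48(L-1)$. Therefore $s\le48LK=O(L^5)$.

Finally, fix $s$ and $L$, and suppose that $\cP_s(X)$ has an $L$-estimate for every finite $X\subset\R^2$. The triangle inequality and negative type are closed conditions that can be checked on finite subsets. By compactness of the product of the intervals $[W_1(\mu,\nu),L\cdot W_1(\mu,\nu)]$, there is then an $L$-estimate on $\cP_s(\R^2)$. So the lower bound holds for some finite $X$.
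\end{proof}

\end{document}
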